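# The Mixing Set with Block-Divisible Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixing set is defined by $m$ inequalities $s+C_kz_t\ge b_t$ in a continuous variable $s\ge0$ and integer variables $z_t$, with $n$ distinct capacities $C_k$. When the capacities form a divisibility chain, Conforti, Di Summa and Wolsey gave an extended formulation of size $\mathcal O(mn)$ for its convex hull. We determine which divisibility orders can replace the chain. Join two capacities when neither divides the other, and let $d$ be the size of the largest connected component. For integer data and fixed $d\ge2$ we give a formulation of size $\mathcal O(m^{\lfloor d/2\rfloor+1}\log^dL)$, where $L$ is the least common multiple of the capacities. Conversely, every fixed divisibility order is realized by instances with polynomially bounded data that need $m^{\Omega(d)}$ inequalities. Hence a class of divisibility orders guarantees compact extended formulations if and only if $d$ is bounded on it. For chains, we show that the size $\mathcal O(mn)$ is optimal in the worst case if $m\ge8n^2$, and optimal up to a factor $\mathcal O(\log n)$ if $m\ge3n$.

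**Keywords:** mixed-integer programming, mixing sets, extended formulations, extension complexity.

## 1 Introduction

Let $C_1,\dots,C_n$ be distinct positive rationals, let $I_1,\dots,I_n$ be disjoint nonempty sets of positive indices, and let a rational $b_t$ be given for each index. We study the mixed-integer set $MIX$ defined by

$$s+C_kz_t\ge b_t,\quad t\in I_k,\ 1\le k\le n,\tag{1}$$
$$s\ge0,\tag{2}$$
$$z_t\text{ integer},\quad t\in I_1\cup\dots\cup I_n.\tag{3}$$

It arises as a relaxation of lot-sizing problems with several batch sizes. After scaling, we assume that all data are integers. We write $m=|I_1|+\dots+|I_n|$, $L=\operatorname{lcm}(C_1,\dots,C_n)$ and $\lambda=\log_2(4L)$.

An *extended formulation* of a polyhedron $P$ is a linear system whose solution set projects onto $P$. Its *size* is the number of its variables and constraints. For $P=\operatorname{conv}(MIX)$, it is *compact* if its size is polynomial in the encoding length of (1)–(3). The least number of inequalities in an extended formulation of $P$ is denoted by $\operatorname{xc}(P)$.

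The case $n=1$ was treated by Günlük and Pochet [11] and by Miller and Wolsey [16], and the case of two divisible capacities by Constantino, Miller and Van Vyve [5]. For *divisible capacities*, that is $C_1\mid C_2\mid\dots\mid C_n$, Zhao and de Farias [20] gave a polynomial-time optimization algorithm. Conforti, Di Summa and Wolsey [3] then found an extended formulation of size $\mathcal O(mn)$, and Conforti and Zambelli [4] derived a simpler compact formulation from a dynamic program.

Less is known without divisibility. Agra and Constantino [1] described the convex hull for two arbitrary capacities, with $s$ unrestricted in sign. Eisenbrand and Rothvoß [8] proved that optimization over $MIX$ is NP-hard in general; see Deppert and Jansen [7] for later algorithmic work. In [3] it is asked whether a compact extended formulation exists when there are few distinct capacities.

The *pattern* of $MIX$ is the partial order $\Pi$ that divisibility induces on the capacities. The *blocks* of a finite partial order $\Pi$ are the connected components of its incomparability graph, and $d(\Pi)$ is the largest size of a block. Divisible capacities are the case $d(\Pi)=1$. Our results are the following.

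- For fixed $d\ge2$ and $d(\Pi)\le d$, there is an extended formulation of size $\mathcal O(\lambda^dm^{\lfloor d/2\rfloor+1})$, whatever the number of capacities. For a fixed number $n$ of arbitrary capacities the size is $\mathcal O(\lambda^nm^{\lceil n/2\rceil})$, which answers the question of [3]. Both bounds, and the bound $\mathcal O(mn)$ of [3], are cases of Theorem 5. That theorem also extends the bound $\mathcal O(mn)$ to capacities that are divisible up to a bounded factor.
- For every fixed pattern $\Pi$, some instances with polynomially bounded data need $m^{\Omega(d(\Pi))}$ inequalities (Theorem 10). So bounded block size is the weakest assumption on the pattern that guarantees compact formulations. Optimization is already NP-hard for a divisibility chain with one additional capacity (Corollary 11).
- For divisible capacities, the worst case needs $\Omega(mn)$ inequalities if $m\ge8n^2$, and $\Omega(mn/\log n)$ if $m\ge3n$ and $n\ge 2$ (Theorem 13).

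The main idea of the formulation is as follows. We group the capacities into layers and build a point of $MIX$ by increasing $s$ from $0$, fixing the integer variables one layer at a time, starting from the last layer. Between two layers only a residue of $s$ has to be remembered, and few residues occur. For divisible capacities this is the dynamic-programming view of [4, 20]. Inside a layer with several capacities, the possible steps form translates of a lattice. We show that their convex hulls can all be routed through one small network.

## 2 Decomposition of a Point

A *layering* is an ordered partition $B_1,\dots,B_r$ of $\{1,\dots,n\}$. Let $L_0=1$, and let $L_h$ be the least common multiple of the $C_k$ with $k\in B_1\cup\dots\cup B_h$. For $k\in B_h$ put $\hat C_k=\operatorname{lcm}(C_k,L_{h-1})$. The *width* and the *defect* of the layering are

$$d=\max_h|B_h|,\qquad \rho=\max_k\hat C_k/C_k .$$

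We fix a layering until the end of Sect. 5.

Let $S_k=\{b_t:t\in I_k\}+C_k\mathbb Z$, and let $\lfloor s\rfloor_k$ be the largest element of $S_k$ not exceeding $s$. Let $A_h$ be the set of classes modulo $L_h$ that contain $0$ or an element of some $S_k$ with $k\in B_{h+1}\cup\dots\cup B_r$. For such $k$ we have $L_h\mid\hat C_k$, and $S_k$ meets at most $\rho|I_k|$ classes modulo $\hat C_k$. Therefore

$$|A_h|\le1+\rho m,\qquad |A_0|=|A_r|=1.\tag{4}$$

We use the slacks $\sigma_0=s$ and $\sigma_t=s+C_kz_t-b_t$ as coordinates. This affine bijection maps $MIX$ to

$$X=\{\sigma\in\mathbb R^{m+1}_+:\ \sigma_t\equiv\sigma_0-b_t \pmod{C_k},\ t\in I_k,\ 1\le k\le n\}.$$

Since $X+L\mathbb Z^{m+1}_+\subseteq X$, we have

$$\operatorname{conv}(X)+\mathbb R^{m+1}_+=\operatorname{conv}(X).\tag{5}$$

Let $e_k$ be the incidence vector of $I_k$. Let $e_{>h}$ be the incidence vector of the set formed by $0$ and the indices in all $I_k$ with $k\in B_{h+1}\cup\dots\cup B_r$. Let $\varphi_k(x)$ have entry $(x-b_t)\bmod C_k$ for $t\in I_k$, and $0$ elsewhere. A vector *dominates* another if it is at least as large in every entry.

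A *move* in layer $h$ consists of integers $x$, $x'$ and $x_k$ for $k\in B_h$, such that $x'\ge x$ and $x'\ge x_k$ for all $k\in B_h$. It *starts* in the class of $x$ modulo $L_h$ and *ends* in the class of $x'$ modulo $L_{h-1}$. Its *vector* is

$$(x'-x)\,e_{>h}+\sum_{k\in B_h}\bigl((x'-x_k)\,e_k+\varphi_k(x_k)\bigr).\tag{6}$$

The move is *tight* if it starts in $A_h$, each $x_k$ lies in $S_k$, and $x'$ equals $x$ or one of the $x_k$. A tight move ends in $A_{h-1}$.

A *sweep* is a sequence of moves in layers $r,r-1,\dots,1$, where the first move starts in the class of $0$ and each later move starts where the previous one ends. Its vector is the sum of the vectors of its moves.

**Lemma 1.** *The vector of every sweep lies in $X$. Every point of $X$ dominates the vector of a sweep of tight moves.*

*Proof.* Adding a multiple of $L_h$ to all numbers of a move in layer $h$ changes neither its ends nor its vector. So we may assume that the first move has $x=0$, and that each later $x$ equals the preceding $x'$. If $s'$ is the last $x'$, the vector $\sigma'$ of the sweep has entries

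$$\sigma'_0=s',\qquad \sigma'_t=s'-x_k+\bigl((x_k-b_t)\bmod C_k\bigr),\quad t\in I_k.\tag{7}$$

Hence $\sigma'\in X$.

Now let $\sigma\in X$ and $s=\sigma_0$. Take $x_k=\lfloor s\rfloor_k$ for all $k$. Begin with $x=0$, and in each layer let $x'$ be the maximum of $x$ and the $x_k$ of that layer. This gives a sweep of tight moves with $s'\le s$. No element of $S_k$ lies in $(x_k,s]$, so (7) yields $\sigma'_t\le(s-b_t)\bmod C_k\le\sigma_t$. □

## 3 Linking Translates of a Lattice

A *network* is a digraph, possibly with parallel arcs, in which each arc carries a nonnegative vector. The vector of a path is the sum of the vectors of its arcs. Absolute values and inequalities between vectors are taken entrywise.

The next proof uses the dyadic boxes of Hayes and Larman [12]; see also [6]. The sharing of intermediate nodes is in the spirit of well-separated pair decompositions [2].

**Lemma 2.** *Let $\Lambda$ be a lattice with $L\mathbb Z^d\subseteq\Lambda\subseteq\mathbb Z^d$, and let $U,U'$ be finite families of points of $\mathbb Z^d$. For $u\in U$ and $u'\in U'$ put*
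$$Y(u,u')=(u'-u+\Lambda)\cap\mathbb R^d_+ .$$
*There is a network with sources $U$, sinks $U'$ and at most $(4\lambda)^d(|U|+|U'|)$ arcs such that:*

1. *the vector of every $u$–$u'$ path lies in $Y(u,u')$;*
2. *every point of $Y(u,u')$ dominates a convex combination of vectors of $u$–$u'$ paths.*

*For fixed $d$ it can be built in polynomial time.*

*Proof.* Write $Y=Y(u,u')$. We have $Y=(Y\cap[0,L)^d)+L\mathbb Z^d_+$. So $\operatorname{conv}(Y)$ is a polyhedron with recession cone $\mathbb R^d_+$, and its vertices lie in $[0,L)^d$. For property 2 it is enough to realize each vertex by a path.

Call a vector $\delta$ a *scale* if each entry is $0$ or a power of two between $1$ and $L$, and no nonzero $y\in\Lambda$ satisfies $|y|\le\delta$. There are at most $\lambda^d$ scales. Given a vertex $v$, round each positive entry down to a power of two. This gives $\delta$ with $\delta\le v\le2\delta$. It is a scale, because $y\in\Lambda$ and $|y|\le\delta$ imply $v\pm y\in Y$.

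Fix a scale $\delta$. For each pair $(u,u')$ there is at most one $v\in Y(u,u')$ with $\delta\le v\le2\delta$. If it exists, call $u+v/2$ a *midpoint*. Two midpoints $g,g'$ are *close* if $|g-g'+y|\le\delta/2$ for some $y\in\Lambda$. Let $H$ be a maximal set of midpoints no two of which are close.

A box with side lengths $\delta/2$ contains $g+y$ for at most one pair $(g,y)\in H\times\Lambda$. So a box with side lengths $2\delta$ contains at most $4^d$ such points. Create a node for each $g\in H$, and for $y\in\Lambda$ create

- an arc from $u$ to $g$ with vector $g+y-u$, whenever $0\le g+y-u\le2\delta$;
- an arc from $g$ to $u'$ with vector $u'-g-y$, whenever $0\le u'-g-y\le2\delta$.

This gives at most $4^d(|U|+|U'|)$ arcs per scale. Different scales use different intermediate nodes, and property 1 holds.

Let $v$ be a vertex with $\delta\le v\le 2\delta$. By maximality of $H$, some $g+y$ satisfies $|g+y-u-v/2|\le\delta/2\le v/2$. Thus $w=g+y-u$ satisfies $0\le w\le v\le2\delta$, and $v-w\in u'-g+\Lambda$. So there are arcs from $u$ to $g$ and from $g$ to $u'$ with vectors $w$ and $v-w$.

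Each step above reduces to polynomially many integer programs in dimension $d$. For fixed $d$ these are solved by Lenstra's algorithm [15]. □

## 4 Representing a Layer

A network with sources $A_h$ and sinks $A_{h-1}$ *represents* layer $h$ if:

- the vector of every source–sink path is the vector of a move with the same ends;
- the vector of every tight move dominates a convex combination of vectors of paths with the same ends.

Both constructions below contain the *idle arcs*. For each $x\in A_h$, the idle arc goes from $x$ to the sink $x\bmod L_{h-1}$ and has vector $\sum_{k\in B_h}\varphi_k(x)$. This is the vector of the move whose numbers all equal $x$. For $x_k\le x$ we have $(x-x_k)e_k+\varphi_k(x_k)\ge\varphi_k(x)$, so idle arcs account for all tight moves with $x'=x$.

Let $d_h=|B_h|$ and $m_h=\sum_{k\in B_h}|I_k|$.

**Lemma 3.** *If $d_h=1$, layer $h$ is represented by a network with at most $2|A_h|+2\rho m_h$ arcs.*

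*Proof.* Let $B_h=\{k\}$, so that $L_h=\hat C_k$. Create a node for each of the at most $\rho m_h$ classes of $S_k$ modulo $L_h$. Besides the idle arcs, use the following arcs, which do not depend on the representatives chosen:

- from $x\in A_h$ to the least $y\in S_k$ with $y\ge x$, with vector $(y-x)e_{>h}$;
- from $y\in S_k$ to the next element $y^+$ of $S_k$, with vector $(y^+-y)e_{>h}$;
- from $y\in S_k$ to the sink $y\bmod L_{h-1}$, with vector $\varphi_k(y)$.

By (6), the source–sink walks on these arcs give exactly the ends and vectors of the tight moves with $x'=x_k$. The vector of a walk dominates that of a path with the same ends. □

For a larger layer we divide the choices into two halves, as in the meet-in-the-middle method [13].

**Lemma 4.** *If $d_h\ge2$, layer $h$ is represented by a network whose number of arcs is*
$$\mathcal O\Bigl(d_h(4\lambda)^{d_h}\bigl(|A_h|\,m_h^{\lfloor d_h/2\rfloor}+\rho\,m_h^{\lceil d_h/2\rceil}\bigr)\Bigr).$$

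*Proof.* For each $p\in B_h$ we build a separate network for the tight moves with $x'=x_p$. Partition $B_h\setminus\{p\}$ into $B'$ and $B''$, with $|B'|=\lfloor d_h/2\rfloor$.

The *left type* of such a move consists of $x\bmod L_h$ and of $x_k\bmod C_k$ for $k\in B'$. Its *right type* consists of $x_p\bmod\hat C_p$ and of $x_k\bmod C_k$ for $k\in B''$. There are at most $|A_h|m_h^{\lfloor d_h/2\rfloor}$ left types and at most $\rho m_h^{\lceil d_h/2\rceil}$ right types. The left type determines the start of the move. The right type determines its end, because $L_{h-1}\mid\hat C_p$.

Index the coordinates of $\mathbb Z^{d_h}$ by $\{0\}\cup B'\cup B''$. Associate with the move the point $v$ given by $v_0=x_p-x$ and $v_k=x_p-x_k$. The vector of the move is

$$\Gamma v+\sum_{k\in B_h}\varphi_k(x_k),\qquad\text{where }\ \Gamma v=v_0e_{>h}+\sum_{k\in B'\cup B''}v_ke_k .$$

Let $\Lambda$ be generated by $\hat C_p\mathbf 1$ and by $C_k$ times the $k$-th unit vector, for $k\in B'\cup B''$. Then $L_h\mathbb Z^{d_h}\subseteq\Lambda$. Choose representatives for each type, and assign to the left and right types the points

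$$u=\bigl(x,\,(x_k)_{k\in B'},\,0\bigr),\qquad u'=x_p\mathbf 1-\bigl(0,\,0,\,(x_k)_{k\in B''}\bigr).$$

Changing representatives adds an arbitrary element of $\Lambda$ to $u'-u$. So the moves with these two types give exactly the points $v\in Y(u,u')$.

Apply Lemma 2 and replace each arc vector $w$ by $\Gamma w$. Join each left type to its start by an entering arc with vector $\sum_{k\in B'}\varphi_k(x_k)$. Join each right type to its end by a leaving arc with vector $\sum_{k\in B''\cup\{p\}}\varphi_k(x_k)$. The linear map $\Gamma$ preserves domination. Hence these $d_h$ networks, together with the idle arcs, represent the layer. □

## 5 The Main Result

Concatenate the networks of layers $r,\dots,1$. By (4), the result has one source and one sink. Let $w_a$ be the vector of arc $a$, and consider the system

$$\sigma\ge\sum_af_aw_a,\qquad f\text{ is a nonnegative source–sink flow of value }1,\tag{8}$$

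where $\sigma_0=s$ and $\sigma_t=s+C_kz_t-b_t$.

**Theorem 5.** *For every layering of width $d$ and defect $\rho$, system* (8) *is an extended formulation of $\operatorname{conv}(MIX)$. Its size is*

1. *$\mathcal O(\rho mn)$ if $d=1$;*
2. *$\mathcal O\bigl(d(4\lambda)^d\rho\,m^{\lfloor d/2\rfloor+1}\bigr)$ if $d\ge2$;*
3. *$\mathcal O\bigl(n(4\lambda)^nm^{\lceil n/2\rceil}\bigr)$ if there is a single layer.*

*For fixed $d$ it can be written down in time polynomial in $\rho$ and the input length.*

*Proof.* A flow of value $1$ is a convex combination of source–sink paths plus a nonnegative circulation. The vector of such a path is the vector of a sweep, so it lies in $X$ by Lemma 1. All arc vectors are nonnegative. By (5), every solution of (8) therefore has $\sigma\in\operatorname{conv}(X)$.

Conversely, a point of $X$ dominates the vector of a sweep of tight moves. The vector of each of these moves dominates $\sum_a f_aw_a$ for some unit flow between its ends. Concatenating these flows gives a solution of (8). So the projection of (8) contains $X$, and hence $\operatorname{conv}(X)$.

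By Lemma 3 and (4), the layers with one capacity contribute $\mathcal O(\rho mn)$ arcs in total. This proves bound 1. Bound 2 follows from Lemma 4, using $n\le m$ and $\sum_hm_h^j\le m^j$ for $j\ge1$. For a single layer we have $\rho=1$ and $|A_r|=1$, which gives bound 3. The running time follows from Lemma 2. □

Divisible capacities have a layering with $d=\rho=1$, so bound 1 contains the size bound of [3]. It also applies to other capacities. For example, any set of capacities of the form $2^a$ or $3\cdot2^a$, listed in increasing order, has $d=1$ and $\rho\le3$.

**Corollary 6.** *Fix $d\ge2$. If the pattern of $MIX$ satisfies $d(\Pi)\le d$, then an extended formulation of $\operatorname{conv}(MIX)$ of size $\mathcal O(\lambda^dm^{\lfloor d/2\rfloor+1})$ can be found in polynomial time. In particular, linear optimization over such sets takes polynomial time.*

*Proof.* An element that is comparable with two mutually incomparable elements lies below both or above both. It follows that, of any two blocks, one lies entirely below the other. The blocks in increasing order thus form a layering with $\rho=1$. □

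## 6 Linearizing Step Functions

The lower bounds use two standard facts. First, $\operatorname{xc}$ does not increase under taking faces or affine images. Second, evaluate finitely many affine functions that are nonnegative on $P$ at finitely many points of $P$. By Yannakakis [19], the resulting matrix is a sum of at most $\operatorname{xc}(P)+1$ nonnegative matrices of rank one. The least number of such summands is the *nonnegative rank* of the matrix.

For $t\in I_k$, let $z_t(s)=\lceil(b_t-s)/C_k\rceil$ be the least feasible value of $z_t$.

**Lemma 7.** *Suppose that $I_k=\{1,\dots,N\}$ and $0\le b_1<\dots<b_N<C_k$, and put $b_0=b_N-C_k$. Let $p:S_k\to\mathbb R$ be such that $p(y+C_k)-p(y)$ does not depend on $y$. Then*

$$p(\lfloor s\rfloor_k)=p(b_N)-\sum_{t=1}^N\bigl(p(b_t)-p(b_{t-1})\bigr)z_t(s).\tag{9}$$

*Proof.* Both sides are right-continuous step functions of $s$. They jump by $p(b_t)-p(b_{t-1})$ at the points of $b_t+C_k\mathbb Z$, and nowhere else. They agree at $s=b_N$. □

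The right-hand side of (9), with $z$ in place of $z(s)$, is called the *linearization* of $p(\lfloor s\rfloor_k)$. For $p(y)=y$ it is the expression that appears in the mixing inequalities of [11].

## 7 The Mixing Set with a Large Block

We show that any block with $d$ elements can encode a sum of $d-1$ numbers chosen from given lists. We first number the block in a suitable way.

**Lemma 8.** *The elements of a block of size $d\ge2$ can be numbered $1,\dots,d$ so that $j\prec k$ implies $j<k$, and so that every $k\ge2$ has an index $\pi(k)<k$ with the following properties:*

1. *$\pi(k)$ and $k$ are incomparable;*
2. *if $\pi(k)<j<k$, then $\pi(j)=\pi(k)$.*

*Proof.* We maintain a numbered down-set $D$ of the block. Its last element $y$ will have, among the elements of $D$, the largest number of incomparable elements outside $D$. Initially $D$ consists of one minimal element.

Suppose that $D$ is not the whole block. Let $J$ be the set of elements outside $D$ that are incomparable with $y$. By connectivity, $J\neq\varnothing$. All other elements outside $D$ lie above $y$, so $D'=D\cup J$ is a down-set.

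For $w\in D'$, let $J'(w)$ be the set of elements outside $D'$ that are incomparable with $w$. If $w\preceq w'$ in $D'$, then $J'(w)\subseteq J'(w')$. If $w\in D$ and $J'(w)\ne\varnothing$, the choice of $y$ shows that $w$ is comparable with some element of $J$, and hence lies below it. Therefore $|J'(w)|$ attains its maximum over $D'$ at a maximal element $y'$ of $J$.

Number $J$ consistently with $\prec$, ending with $y'$. Put $\pi(k)=y$ for $k\in J$, and continue with $D'$. □

Let $a^*$ and $a_{ji}$, for $2\le j\le d$ and $1\le i\le N$, be nonnegative integers. A choice $\mathbf i=(i_2,\dots,i_d)$ of one entry per list is a *solution* if $\sum_ja_{ji_j}=a^*$. Let $SUM$ be the convex hull of the incidence vectors $(\chi_{ji})$ of the solutions.

**Lemma 9.** *Let $\Pi$ have $n$ elements and a block of size $d\ge2$. From $\Pi$, $a^*$ and the $a_{ji}$, one can construct in polynomial time a set $MIX$ with pattern $\Pi$ and $m=(d-1)N+n-d+1$, together with a valid inequality $\Psi\ge0$, such that $SUM$ is an affine image of the face $\Psi=0$ of $\operatorname{conv}(MIX)$. For fixed $\Pi$, the data of $MIX$ are bounded by a polynomial in $N$, $a^*$ and $\max a_{ji}$.*

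*Proof.* We first assume that $\Pi$ is a single block, numbered as in Lemma 8.

*The capacities.* Let $q_1,\dots,q_d,q'_1,\dots,q'_d$ be the first $2d$ primes, and let $W=q_1\cdots q_d$. Let $P_1$ be the least power of $q'_1$ exceeding $1+a^*+\sum a_{ji}$. For $k\ge2$, let $P_k$ be the least power of $q'_k$ with $P_k\ge(N+d)WP_{k-1}$. With the convention $P_{\pi(1)}=1$, put

$$E_k=WP_1\cdots P_{k-1},\qquad K=E_{d+1},\qquad R=K^{d+3}+1,$$
$$Q_k=\frac{P_1\cdots P_k}{P_{\pi(k)}}\prod_{j\preceq k}q_j,\qquad C_k=Q_kR^k .$$

Then $Q_k\mid K$, so $R\equiv1\pmod{Q_k}$. Moreover $Q_k\ge(N+d)E_k$ for $k\ge2$.

If $C_j\mid C_k$, then $q_j\mid C_k$, and so $j\preceq k$. Conversely, let $j\prec k$. By Lemma 8, either $\pi(k)>j$ or $\pi(k)=\pi(j)$. In both cases $P_{\pi(k)}$ is not a factor of $Q_j$, so $C_j\mid C_k$. Thus the pattern is $\Pi$.

*The digits.* Fix an entry $(j,i)$. Its *chain* is the sequence $j,\pi(j),\pi(\pi(j)),\dots$, stopped just before it reaches $1$. For $k$ on the chain, in increasing order, let $g_k$ be the unique multiple of $E_k/P_{\pi(k)}$ in $[0,E_k)$ such that

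$$g_k\equiv a_{ji}\pmod{P_1}\quad\text{if }\pi(k)=1,\qquad g_k\equiv-g_{\pi(k)}\pmod{P_{\pi(k)}}\quad\text{otherwise.}$$

Put $\beta_{ji}=g_j+(i-1)E_j$, so that $0\le\beta_{j1}<\dots<\beta_{jN}<NE_j$. For $0\le k\le d$, define $\gamma^{ji}_k$ as $\beta_{ji}$ if $k=j$, as $g_k$ on the rest of the chain, and as $0$ elsewhere. Each $\gamma^{ji}_l$ is divisible by $W$ and by every $P_y$ with $y<l$ and $y\ne\pi(l)$.

We claim that $Q_k$ divides $\sum_{l\ge k}\gamma_l^{ji}$ for $2\le k<j$. Let $P_y$ be a factor of $Q_k$, so that $y\le k$ and $y\ne\pi(k)$.

- If $y<k$, then by Lemma 8 no $l\ge k$ has $\pi(l)=y$. So $P_y$ divides every term.
- If $y=k$ and $k$ is not on the chain, then again $P_y$ divides every term.
- If $y=k$ and $k$ is on the chain, two terms remain modulo $P_k$: the term $k$, and the term $l$ of the chain with $\pi(l)=k$. They cancel.

This proves the claim. Modulo $P_1$ only the lowest element of the chain contributes, so $\sum_l\gamma^{ji}_l\equiv a_{ji}\pmod{P_1}$.

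Let $\beta_{11}\in[0,Q_1)$ be congruent to $a^*$ modulo $P_1$ and to $0$ modulo $q_1$. For a choice $\mathbf i$, set $i_1=1$ and $\gamma_k(\mathbf i)=\sum_{j\ge 2}\gamma_k^{ji_j}$. Then $\gamma_0(\mathbf i)=\gamma_1(\mathbf i)=0$, and $0\le\gamma_k(\mathbf i)<Q_k$ for $k\ge2$. By the above, the congruence

$$\sum_{l\ge k}\gamma_l(\mathbf i)\equiv\beta_{ki_k}\pmod{Q_k}\tag{10}$$

holds for all $k\ge2$. It holds for $k=1$ if and only if $\mathbf i$ is a solution.

*The inequality.* The constraints (1) are $s+C_kz_{ki}\ge\beta_{ki}R^k$, with $i=1$ for $k=1$ and $1\le i\le N$ for $k\ge2$. Let $y_k$ be the linearization of $\lfloor s\rfloor_k$. Let $\chi_{ki}$ be the linearization of the indicator of $\lfloor s\rfloor_k\equiv\beta_{ki}R^k\pmod{C_k}$. With $y_0=s$ and $y_{d+1}=0$, put

$$x_k=\frac{y_k-y_{k+1}}{R^k},\qquad G_k=\sum_{j\ge2}\sum_i\gamma^{ji}_k\chi_{ji},\qquad\Psi=\sum_{k=0}^dK^k(x_k-G_k).$$

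By (9), the coefficient of $z_{ji}$ in $y_j$ is at most $-R^j$. So its coefficient in $\sum_kK^kx_k$ is at least $R-K$. Its coefficient in each $G_k$ has absolute value less than $K$, and $\sum_kK^{k+1}<K^{d+2}<R-K$. Hence $\Psi$ is strictly increasing in every integer variable. It is thus enough to examine the points with $z=z(s)$.

At such a point, $\chi$ is the incidence vector of a choice $\mathbf i$, and $G_k=\gamma_k(\mathbf i)$. Suppose that $\Psi\le0$. Put $\theta_k=(s-y_{k+1})/R^k\ge0$. Then $x_0=\theta_0$ and $x_k=\theta_k-\theta_{k-1}/R$ for $k\ge 1$, so

$$\tfrac12\sum_k\theta_k\le\sum_kK^kx_k\le\sum_kK^kG_k<K^{d+2}.$$

Thus every $\theta_k$ is less than $R$, and $x_k>-1$. Since $x_1,\dots,x_d$ are integers, all $x_k$ are nonnegative. Moreover, for $k\ge1$,

$$\sum_{l\ge k}x_l\equiv\sum_{l\ge k}x_lR^{l-k}=y_k/R^k\equiv\beta_{ki_k}\pmod{Q_k}.\tag{11}$$

Suppose that $x_k\ne G_k$ for some $k$, and take the largest such $k$. If $k=0$, then $\Psi=x_0>0$. If $k=1$, then $x_k\ge G_k+1$ because $G_1=0$. If $k\ge2$, then (10) and (11) give $x_k\equiv G_k\pmod{Q_k}$. As $x_k\ge0$ and $G_k<Q_k$, we again have $x_k\ge G_k+1$. In the last two cases

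$$\Psi\ge K^k-(K-1)\sum_{l<k}K^l=1 .$$

Each case contradicts $\Psi\le0$. So $x_k=G_k$ for all $k$, and $\Psi=0$. By (11) with $k=1$, the choice $\mathbf i$ is a solution.

Conversely, let $\mathbf i$ be a solution and take $s=\sum_k\gamma_k(\mathbf i)R^k$. For $k\ge 1$, the largest multiple of $R^k$ not exceeding $s$ is $\sum_{l\ge k}\gamma_l(\mathbf i)R^l$. By (10) it is congruent to $\beta_{ki_k}R^k$ modulo $C_k$, so it equals $\lfloor s\rfloor_k$. Hence $\Psi=0$ at $(s,z(s))$, and there $\chi$ is the incidence vector of $\mathbf i$. So $\Psi\ge0$ is valid, and $\chi$ maps its face onto $SUM$.

*The other blocks.* Attach distinct primes to the elements outside the given block. An element $k$ of a lower block gets as capacity the product of the primes of all $j\preceq k$. Let $M$ be the product of all primes of the lower blocks, and multiply $s$ and the data constructed above by $M$. An element $k$ of a higher block gets $MKR^d$ times the product of the primes of all $j\preceq k$ in higher blocks.

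Give each new capacity one constraint, with right-hand side $0$. The pattern is now $\Pi$. Deleting the new variables projects the new set onto a scaled copy of the old one. The bounds on the running time and on the data follow from the definitions. □

To obtain a hard polytope $SUM$ we use two published results. For $f:\{0,1\}^k\to\mathbb R_+$, let $\deg_{\rm sos}f$ be the least $D$ such that $f$ is a sum of squares of polynomials of degree at most $D/2$ on $\{0,1\}^k$.

**(A)** (Grigoriev [10], Schoenebeck [18].) There are constants $\mu,\varepsilon>0$ such that the following holds for all large $k$. Some unsatisfiable system of at most $\mu k$ linear equations modulo $2$, in $k$ variables and with three variables per equation, has $\deg_{\rm sos}f\ge\varepsilon k$, where $f$ is the number of violated equations minus one.

**(B)** (Lee, Raghavendra and Steurer [14, Theorem 1.8].) For $f:\{0,1\}^k\to\mathbb R_+$ there is $c_f>0$ such that the following holds for $M\ge2k$. Consider the matrix with entries $f(x_T)$, where $x\in\{0,1\}^M$ and $T$ is a $k$-subset of $\{1,\dots,M\}$. Its positive semidefinite rank, and hence its nonnegative rank, is at least $c_f(M/\log M)^{(\deg_{\rm sos}f-2)/4}$.

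**Theorem 10.** *There is an absolute constant $c>0$ with the following property. For every finite partial order $\Pi$ and infinitely many $m$, there is a set $MIX$ with pattern $\Pi$, with $m$ constraints* (1) *and with data bounded by a polynomial in $m$ that depends only on $\Pi$, such that*
$$\operatorname{xc}(\operatorname{conv}(MIX))\ge m^{c\,d(\Pi)}.$$
*Consequently, the mixing sets whose patterns lie in a class $\mathcal P$ admit compact extended formulations if and only if $d(\Pi)$ is bounded on $\mathcal P$.*

*Proof.* Let $d=d(\Pi)$. Every partial order is a pattern: attach distinct primes to its elements, and let $C_k$ be the product of the primes of all $j\preceq k$. The polyhedron $\operatorname{conv}(MIX)$ is pointed and has dimension $m+1$, so it always needs more than $m$ inequalities. By taking $c$ small, we may therefore assume that $d$ exceeds any given constant.

Take the system of (A) with $k=\lfloor(d-1)/\mu\rfloor$, and let $M$ be large. Associate with each equation a list of $N=M^3$ entries, one for each way of giving labels from $\{1,\dots,M\}$ to its three variables. Any remaining lists consist of zeros. Call a choice of entries *consistent* if each variable gets the same label in all equations that contain it.

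We express consistency by one equation, using the usual digit encoding (compare [17]). For each pair of equations and each variable they share, reserve one digit in base $2M+1$. In this digit an entry of the first list has its label for the variable, an entry of the second list has $M$ minus its label, and all other entries have $0$. The number $a^*$ has $M$ in every digit. No carries occur, so the solutions are the consistent choices. All these numbers are at most $(2M+1)^{3d^2}$.

For $x\in\{0,1\}^M$, call an entry *violated* if its equation fails when each variable with label $\ell$ takes the value $x_\ell$. Let $F_x(\chi)$ be the sum of $\chi_{ji}$ over the violated entries, minus one. At a consistent choice, $F_x$ equals a value of $f$. So $F_x\ge0$ on $SUM$. If the $k$ variables are labeled by the elements of $T$ in increasing order, then $F_x=f(x_T)$. By Lemma 9 and (B),

$$\operatorname{xc}(\operatorname{conv}(MIX))+1\ge c_f\,(M/\log M)^{(\varepsilon k-2)/4}.$$

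For fixed $\Pi$ we have $m=\Theta(M^3)$, and the lower bound follows.

These instances have encoding length $\mathcal O(m^2)$ for fixed $\Pi$. So no single polynomial bounds the size of formulations when $d(\Pi)$ is unbounded on $\mathcal P$. The other direction is Corollary 6. □

Lemma 9 also sharpens the hardness result of [8].

**Corollary 11.** *Linear optimization over $MIX$ is NP-hard even if all capacities but one form a divisibility chain.*

*Proof.* A chain of $d-1$ elements, together with one element incomparable with all of them, is a single block. Given a subset-sum instance with items $a_2,\dots,a_d$ and target $a^*$, apply Lemma 9 to the lists $(0,a_j)$. The minimum of $\Psi$ is $0$ if and only if the instance has a solution. □

## 8 The Mixing Set with Divisible Capacities

We now show that the size $\mathcal O(mn)$ leaves little room for improvement. The argument is a quantitative form of the rectangle covering bound [9, 19].

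Consider *items* $1,\dots,N$ and *levels* $1,\dots,\nu$. At each level $j$, the items are partitioned into groups $1,\dots,Q$ and are ranked $1,2,\dots$ within each group. Let $v_j(i)$ and $\operatorname{rk}_j(i)$ be the group and the rank of item $i$.

A *threshold* is a pair $(j,\omega)$, where $j$ is a level and $\omega\in\{0,\dots,N\}^Q$. It *catches* item $i$ if $\operatorname{rk}_j(i)\le\omega_{v_j(i)}$. A *cell* is a triple $(i,j,\omega)$ such that $(j,\omega)$ does not catch $i$.

**Lemma 12.** *There is a set $MIX$ with $\nu+1$ divisible capacities and $m=N+\nu(Q+1)$ for which the cells can be colored with $\operatorname{xc}(\operatorname{conv}(MIX))+1$ colors in such a way that:*

$(*)$ *if $(i,j,\omega)$ and $(i',j',\omega')$ have the same color and $j'\le j$, then $(j,\omega)$ catches $i'$ if and only if $j'<j$.*

*Proof.* Put $H=N+1$, $K=QH$ and $R=5N^2\nu^2K^{\nu+1}$. Define

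$$a_{ij}=v_j(i)H-\operatorname{rk}_j(i)\in\{1,\dots,K-1\},\qquad b_i=iR^{\nu+1}+\sum_{j=1}^\nu a_{ij}R^j .$$

The constraints (1) are

$$s+R^{j+1}z_{jv}\ge vHR^j\quad(1\le j\le\nu,\ 0\le v\le Q),\qquad s+R^{\nu+2}z_i\ge b_i\quad(1\le i\le N).$$

*A valid inequality for each threshold.* Fix $(j,\omega)$. Write $s=\xi R^j+\sum_{k=j+1}^{\nu+1}x_kR^k$, where $0\le\xi<R$, the $x_k$ are integers, and $0\le x_k<R$ for $k\le\nu$. Put

$$\phi(\xi)=\xi-\sum_{1\le v\le Q:\ vH\le\xi}\omega_v,\qquad\psi(s)=\phi(\xi)+\sum_{k=j+1}^{\nu+1}K^{k-j}x_k .$$

Since $\omega_v<H$, the function $\phi$ is nonnegative and $\phi(vH)$ increases with $v$.

At $z=z(s)$ we have $z_{k0}=-\lfloor s/R^{k+1}\rfloor$, and $1+z_{j0}-z_{jv}$ is the indicator of $\xi\ge vH$. Therefore

$$\psi(s)=\frac s{R^j}+(R-K)\sum_{k=j}^\nu K^{k-j}z_{k0}+\sum_{v=1}^Q\omega_v(z_{jv}-z_{j0}-1).\tag{12}$$

As $R\ge2K$, the integer variables have nonnegative coefficients in (12).

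The function $p(y)=\inf_{s\ge y}\psi(s)$ is nondecreasing, and $p(y+R^{\nu+2})-p(y)$ is constant. Let $\Psi_{j\omega}$ be the right-hand side of (12) minus the linearization of $p(\lfloor s\rfloor_{\nu+1})$. By (9), $\Psi_{j\omega}$ is nondecreasing in every integer variable. At $z=z(s)$ it equals $\psi(s)-p(\lfloor s\rfloor_{\nu+1})\ge0$. So $\Psi_{j\omega}\ge0$ is valid for $MIX$.

*The value of $p(b_i)$.* Let $\xi_i$ and $\Theta_i$ be the values of $\xi$ and of $\sum_{k>j}K^{k-j}x_k$ at $s=b_i$. Then $a_{ij}\le\xi_i\le a_{ij}+K/R$.

If $s\ge b_i$ has different digits $(x_{\nu+1},\dots,x_{j+1})$, these are lexicographically larger than those of $b_i$. All $a_{ik}$ are less than $K$, so in that case $\psi(s)\ge\Theta_i+K\ge\psi(b_i)$. Hence, with $v=v_j(i)$,

$$p(b_i)=\Theta_i+\min\{\phi(\xi_i),\phi(vH)\},\qquad\phi(vH)-\phi(\xi_i)=\operatorname{rk}_j(i)-\omega_v-(\xi_i-a_{ij}).\tag{13}$$

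*The slacks.* Let $s_{ik}$ be obtained from $b_i$ by raising the digit $a_{ik}$ to $v_k(i)H$ and setting all lower digits to $0$. Then $\lfloor s_{ik}\rfloor_{\nu+1}=b_i$. Let $Z(i,k;j,\omega)=\psi(s_{ik})-p(b_i)$ be the value of $\Psi_{j\omega}$ at $(s_{ik},z(s_{ik}))$. We have three facts.

1. By (13), $Z(i,j;j,\omega)$ is $0$ if $(j,\omega)$ catches $i$, and at least $1/2$ otherwise.
2. If $k<j$ and $(j,\omega)$ does not catch $i$, then $Z(i,k;j,\omega)\le K/R$. Indeed $p(b_i)=\psi(b_i)$, and passing from $b_i$ to $s_{ik}$ only changes $\xi$, within $[a_{ij},a_{ij}+K/R]$.
3. In all cases $Z(i,k;j,\omega)\le K^\nu$. Indeed $\psi(s_{ik})$ and $p(b_i)$ both lie between $iK^{\nu+1-j}$ and $(i+1)K^{\nu+1-j}$.

*The coloring.* View $Z$ as a matrix with rows $(i,k)$ and columns $(j,\omega)$. Its nonnegative rank $\tau$ is at most $N\nu$ and at most $\operatorname{xc}(\operatorname{conv}(MIX))+1$. Write $Z$ as a sum of $\tau$ nonnegative matrices of rank one. Using fact 1, color each cell $(i,j,\omega)$ by a summand that contributes at least $1/(2\tau)$ to $Z(i,j;j,\omega)$.

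If two cells have the same color, then, as their summand has rank one,

$$Z(i',j';j,\omega)\,Z(i,j;j',\omega')\ge1/(4\tau^2).$$

By fact 3, $Z(i',j';j,\omega)\ge1/(4N^2\nu^2K^\nu)>K/R$. Facts 1 and 2 now give $(*)$. □

**Theorem 13.** *For all $n\ge2$ and $m\ge3n$, there is a set $MIX$ with $n$ divisible capacities and $m$ constraints* (1) *such that $\operatorname{xc}(\operatorname{conv}(MIX))=\Omega(mn/\log n)$. If $m\ge8n^2$, there is one with $\operatorname{xc}(\operatorname{conv}(MIX))=\Omega(mn)$.*

*Proof.* We apply Lemma 12 with $\nu=n-1$ and bound the number of colors from below.

*Case 1: $3n\le m<8n^2$.* Take $Q=1$ and $N=m-2\nu\ge m/3$. Let $\kappa=\lfloor\log_2(N\nu)\rfloor+1=\mathcal O(\log n)$. Call item $i$ *early* at level $j$ if $\operatorname{rk}_j(i)\le N/2$.

For independent random rankings, $\kappa$ given items are all early at $\kappa$ given levels with probability at most $2^{-\kappa^2}$. Since $(N\nu)^\kappa<2^{\kappa^2}$, we can fix rankings for which this never happens.

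Consider the $\nu\lfloor N/2\rfloor$ cells $(i,j,\operatorname{rk}_j(i)-1)$ with $i$ early at $j$. Two of them at the same level have different colors, because the threshold of one catches the item of the other. If two of them have the same color and levels $j'<j$, then $(*)$ gives $\operatorname{rk}_j(i')<\operatorname{rk}_j(i)$. So $i'\ne i$, and $i'$ is early at $j$.

If $2\kappa$ of these cells had the same color, the items of the lower $\kappa$ would thus be early at the levels of the upper $\kappa$. This is excluded. So the number of colors is at least $\nu\lfloor N/2\rfloor/(2\kappa)=\Omega(mn/\log n)$.

*Case 2: $m\ge8n^2$.* Let $Q$ be the largest power of two with $2Q^2\le m$, and put $N=Q^2$. Then $N>m/8$, $Q>n$ and $N+\nu(Q+1)\le m$. We reach exactly $m$ constraints by adding constraints with new variables and an existing capacity. This does not decrease $\operatorname{xc}$.

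Identify the items with the affine functions on the field with $Q$ elements, and the levels with distinct elements of that field. At each level, group the items by their value, and rank each group arbitrarily. Two items share a group at no more than one level.

For each pair $(i,j)$, draw a random cell $(i,j,\omega)$ as follows. For the group $v$ of $i$ put $\omega_v=\operatorname{rk}_j(i)-1$. Choose the other entries of $\omega$ independently and uniformly from $\{0,N\}$.

Fix a color. Let $F$ be the set of pairs $(i,j)$ whose cell has this color with positive probability. By $(*)$, no item occurs twice in $F$, and pairs of $F$ at the same level lie in different groups.

For a level $j$ that occurs in $F$, let $g_j$ be the number of groups at level $j$ that contain an item $i'$ with $(i',j')\in F$ for some $j'\le j$. At most $g_j$ pairs of $F$ have level $j$. For each of them, $(*)$ prescribes $g_j-1$ of the random entries of $\omega$. So its cell has the given color with probability at most $2^{1-g_j}$.

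We claim that at most $g+\binom{g+1}2\le2g^2$ levels of $F$ have $g_j=g$. This is clear if at most $g$ levels occur. Otherwise take one item from each of the $g+1$ lowest levels of $F$. These items lie in pairwise different groups at all but at most $\binom{g+1}2$ levels. Apart from those levels and the $g$ lowest ones, every level of $F$ therefore has $g_j>g$.

The expected number of random cells of the given color is thus at most

$$\sum_{g\ge1}2g^2\cdot g\,2^{1-g}=104 .$$

There are $N\nu$ random cells, so the number of colors is at least $N\nu/104=\Omega(mn)$. □

## 9 Remarks and Open Questions

- For fixed $n$, a compact formulation can also be obtained by standard tools. One fixes an index in each $I_k$, lists the vertices of an integer hull in fixed dimension [6], and takes the convex hull of all these polyhedra. This uses up to $m^n$ polyhedra, whereas Theorem 5 has the exponent $\lceil n/2\rceil$.
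- Theorem 10 concerns the worst capacities with a given pattern. Particular capacities with large blocks may still have a layering of small width and small defect, and then Theorem 5 applies.
- For a fixed pattern and polynomially bounded data, the optimal exponent of $m$ lies between $c\,d(\Pi)$ and $\lfloor d(\Pi)/2\rfloor+1$. We do not know its exact value. We also do not know whether the factor $\log n$ in Theorem 13 can be removed when $m<8n^2$.
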